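# The Exact Price of Monotone Individual Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis test can ensure that, with high probability, the error of a learner never goes up during a run. We determine when this guarantee forces slower learning, and by how much, for every binary hypothesis class in the realizable case. The answer depends on a new combinatorial parameter, the star depth, which contains the Littlestone dimension as a special case. Classes of finite star depth keep the error rate $O(1/n)$. For every other VC class the optimal rate is $\log\log n/n$, and the area under the learning curve grows by a factor of exact order $\log\log n/\log\log\log n$. Linear classifiers in the plane are of the second kind. We also characterize the classes that can be learned monotonically with probability one, and those that keep the rate $O(1/n)$ on each fixed distribution.

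## 1 Introduction

Collecting more data is supposed to improve a model, but even standard learners can get worse with it [1, 2, 3]. For the *expected* learning curve this can be repaired. Pestov [4] constructed a universally consistent classifier with monotone expected error, and Bousquet et al. [5] gave a wrapper that makes the expected error of any classifier monotone.

A user, however, sees a single run. Viering, Mey and Loog [6] therefore asked for monotone *individual* learning curves. Their wrapper $\mathrm{MT}_{\mathrm{HT}}$ keeps the current model until a test shows that a new one is better. They pointed out that this goal may conflict with a small area under the learning curve (AULC), and the review [7] asks whether there is always a trade-off between monotonicity and speed. Mhammedi [8] showed that the loss of speed is small: his wrapper retains fast rates, up to a $\log\log n$ term that comes from time-uniform concentration. To our knowledge, it has remained open whether noise-free learning has to slow down at all.

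We settle this for every class. Section 2 divides classes into *shallow* and *deep* ones. If the whole curve must be monotone with a fixed probability strictly between 0 and 1, the best possible guarantees are as follows.

| Class | Example | Error bound valid for all $n$ | $n\times$ AULC |
|---|---|---|---|
| Finite Littlestone dimension | finite classes | $O(1/n)$ | $\Theta(1)$ |
| Other shallow classes | unions of $m$ intervals | $O(1/n)$ | $\Theta(\log n)$ |
| Deep, finite VC dimension | linear classifiers in $\mathbb R^d$, $d\ge2$ | $\Theta\big(\frac{\log\log n}{n}\big)$ | $\Theta\big(\log n\,\frac{\log\log n}{\log\log\log n}\big)$ |

Without the constraint, the last row would equal the second. So among VC classes, the trade-off exists exactly for the deep ones. The lower bounds apply to all learners. The upper bounds in the table are attained by a variant of $\mathrm{MT}_{\mathrm{HT}}$ with a suitable base learner.

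Our base learner for shallow classes combines Littlestone's optimal algorithm [9] with the closure algorithm [10, 11]. Stars were introduced by Hanneke and Yang [12], and Hanneke [13] connected the minimum star number to closure algorithms. Learners whose error regions only shrink are also studied in [14, 15]. The use of infinite trees and ordinal ranks for fixed distributions follows [16]. The $\log\log n/n$ upper bound is of the kind already obtained in [8]. Our contributions are the star depth, the lower bounds, the removal of the iterated logarithm for all shallow classes, and the exact order of the AULC.

Section 2 gives the setting and Section 3 the algorithms. Section 4 proves the upper and lower bounds and combines them in the main results, Theorems 4 and 5. Section 5 classifies some familiar classes, and Section 6 discusses the scope of the results.

## 2 The Setting and the Definition of Star Depth

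Let $\mathcal H$ be a class of at least two classifiers $\mathcal X\to\{-1,+1\}$. A *sample* is a finite set of examples $(x,y)$. It is *consistent* if some member of $\mathcal H$ labels it correctly. A distribution $P$ of examples is *realizable* if its support is countable and every finite subset of the support is consistent. Countable support serves only to avoid questions of measurability.

A learner, possibly randomized, receives i.i.d. examples from $P$. After $t\ge0$ examples it returns a classifier $h_t$, which need not lie in $\mathcal H$. Write $\epsilon(h)$ for the error rate of $h$ under $P$, and $\epsilon_t=\epsilon(h_t)$. The learner is **$\delta$-monotone** if, for every realizable $P$,
$$\Pr(\epsilon_0\ge\epsilon_1\ge\epsilon_2\ge\cdots)\ge1-\delta .$$
We measure speed by
$$B(n,\delta)=\inf\sup_P\max_{t<n}\,(t+1)\,\mathbb E\epsilon_t,\qquad M(n,\delta)=\inf\sup_P\sum_{t<n}\mathbb E\epsilon_t .$$
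The infima are over $\delta$-monotone learners and the suprema over realizable $P$. Thus $B$ is the best constant in a guarantee $\mathbb E\epsilon_t\le B/(t+1)$, and $M/n$ is the best expected AULC.

We use two standard facts. If $\mathcal H$ has VC dimension $d$, the one-inclusion learner has $\mathbb E\epsilon_t\le 2d/(t+1)$ [17]. If the VC dimension is infinite, random labels on large shattered sets give $\sup_P\mathbb E\epsilon_t\ge1/2$ for every learner and every $t$.

A *star* of size $s$ is a list $\sigma=((x_1,y_1),\dots,(x_s,y_s))$. Its *petal* $\sigma^u$ is obtained by replacing $y_u$ with $-y_u$. The star *opposes* $h$ if $h(x_u)\ne y_u$ for all $u$. A sample $S$ *$s$-branches into* a family $\mathcal S$ of samples if every classifier $h$ is opposed by some star $\sigma$ of size $s$ such that $S\cup\sigma^u\in\mathcal S$ for all $u$.

Such a star is a trap for a learner that uses $h$. Its data suggest changing $h$ on the whole star. But any one unseen point may be an exception on which $h$ was right, and that point may carry more mass than all the others together.

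**Definition 1 (Star depth).** Set $D_s(S)=-1$ if $S$ is inconsistent, and $D_s(S)\ge0$ otherwise. For $r\ge0$, set $D_s(S)\ge r+1$ if $S$ $s$-branches into $\{S':D_s(S')\ge r\}$. Let $D_s(S)$ be the supremum of the values so certified, and let $D_s(\mathcal H)=D_s(\emptyset)$. The class is

- *flat* if $D_s(\mathcal H)=0$ for some $s$;
- *shallow* if $D_s(\mathcal H)<\infty$ for some $s$;
- *deep* if it is not shallow.

An *infinite star tree* is a nonempty family of consistent samples, each of which $s$-branches into the family for every $s$.

By induction, these conditions get stronger as $r$ grows and are inherited by subsamples. A class with an infinite star tree is deep. So is a class of infinite VC dimension, since $sr$ shattered points give $D_s(\mathcal H)\ge r$.

For $s=1$, branching says that some point can be added with either label. Hence $D_1(\mathcal H)$ is the Littlestone dimension. At the other end, a class is flat exactly when its minimum star number [13] is finite.

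## 3 Algorithms

### 3.1 $\mathrm{MT}_{\mathrm{DBL}}$: Monotone Doubling

For $j\ge0$, batch $j$ consists of the examples numbered $2^j,\dots,2^{j+1}-1$. Before batch $j$ arrives, a base learner supplies a *challenger* $c_j$, and an integer threshold $k_j\ge1$ is chosen. Both may depend on the earlier batches. Let $N_j(h)$ count the mistakes of $h$ on batch $j$.

> **Algorithm 1: $\mathrm{MT}_{\mathrm{DBL}}$.** Set $g_0=c_0$. In round $j=0,1,\dots$:
> 1. Return $g_j$ as long as the next example belongs to batch $j$.
> 2. If $N_j(g_j)\ge2N_j(c_j)+k_j$, *switch* to $g_{j+1}=c_j$. Otherwise keep $g_{j+1}=g_j$.

This is $\mathrm{MT}_{\mathrm{HT}}$ with doubling batches and a different test. The switches divide the rounds into intervals, called *reigns*, in each of which one model is returned.

### 3.2 Phased Closure

A *ranking* assigns an ordinal $\rho(S)$ to every consistent sample, and $-1$ to the others, subject to two conditions. First, adding examples never increases $\rho$. Second, every consistent $S$ has a *witness*: a pair $(s,h)$ such that no star of size $s$ opposing $h$ satisfies $\rho(S\cup\sigma^u)\ge\rho(S)$ for all $u$. We fix one witness for each $S$.

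If $D_s(\mathcal H)<\infty$, then $D_s$ is a ranking whose witnesses can all be given size $s$. Infinite ordinals are needed only in Theorem 5.

> **Algorithm 2: Phased closure.** Start the first phase with $S=\emptyset$. In each phase:
> 1. Let $(s,h)$ be the witness of $S$, and set $T=\emptyset$.
> 2. At $x$, predict $-h(x)$ if $\rho(S\cup T\cup\{(x,h(x))\})<\rho(S)$. Otherwise predict $h(x)$.
> 3. Add each arriving example of the form $(x,-h(x))$ to $T$.
> 4. If an example $(x,h(x))$ is mispredicted, the phase *closes*. Start the next phase with $S\cup T\cup\{(x,h(x))\}$.

Let $f_t$ be the predictor after $t$ examples. Within a phase, the region where $f_t\ne h$ only grows. Closing a phase strictly lowers the rank.

### 3.3 $\mathrm{MT}_{\mathrm{STAR}}$: Monotone Phased Closure

This is $\mathrm{MT}_{\mathrm{DBL}}$ with challengers taken from Algorithm 2, which runs on the same examples. Put $c_0=f_0$.

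For $j\ge1$, let $N=2^{j-1}$ and consider the $N$ times $t$ for which example $t+1$ lies in batch $j-1$. Suppose this example is the $a$-th example of the $\varphi$-th phase. Call $t$ *mature* if
$$a>\frac{N}{2\varphi(\varphi+1)}.$$
Whether $t$ is mature is known at time $t$. Since $\sum_\varphi 1/(\varphi(\varphi+1))=1$, at least $N/2$ of these times are mature. Set $c_j=f_t$ for a uniformly random mature $t$.

If phase number $\Phi_j$ is in progress when batch $j$ starts, use
$$k_j=\big\lceil\log_{4/3}\big(90\,\Phi_j(\Phi_j+1)/\delta\big)\big\rceil .$$
The threshold depends on the number of phases and not on the number of rounds. This is what removes the iterated logarithm.

## 4 Theoretical Analysis

### 4.1 The wrapper

Put $G_j=2^j\epsilon(g_j)$ and $C_j=2^j\epsilon(c_j)$. Let $\Pr_j$ and $\mathbb E_j$ condition on everything before batch $j$, including $c_j$. Let $\eta_j$ be the conditional probability of switching to a strictly worse model in round $j$. Let $\pi_j$ be the conditional probability that batch $j$ contains an example on which $g_j$ is right and $c_j$ is wrong.

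**Lemma 1.** *For every $k\ge k_j$,*
$$\eta_j\le30\,(3/4)^{k_j}\min\big\{\pi_j,\ e^{-G_j/20}-e^{-G_j/10}\big\},\tag{1}$$
$$\mathbb E_j\big[G_{j+1}\mathbf 1\{G_{j+1}>32k\}\big]\le34\,C_j+5\Pr\nolimits_j(\text{switch}).\tag{2}$$

*Proof.* Write $m=2^j$ and drop the index from $g,c,G,C$. For one example, let $Z=\mathbf 1\{g\text{ errs}\}-2\cdot\mathbf 1\{c\text{ errs}\}$. A switch occurs when the $m$ copies of $Z$ sum to at least $k_j$. Let $\alpha,\beta,\gamma$ be the probabilities that only $g$ errs, that only $c$ errs, and that both err.

For (1) we may assume $\beta>\alpha$. Then
$$\mathbb E(4/3)^Z=1+\tfrac13\alpha-\tfrac7{16}\beta-\tfrac14\gamma\le e^{-\epsilon(c)/10}.$$
A switch needs one copy with $Z=1$ while the others sum to at least $k_j-1$. The union bound and Markov's inequality give
$$\eta_j\le m\alpha\,(3/4)^{k_j-1}e^{-(m-1)\epsilon(c)/10}\le\tfrac32(3/4)^{k_j}\,m\alpha\,e^{-C/10}.$$
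Both $v=G$ and $v=m\beta$ satisfy $m\alpha\le v\le C$. Hence
$$m\alpha\,e^{-C/10}\le ve^{-v/10}\le20\,(e^{-v/20}-e^{-v/10}).$$
For $v=m\beta$ the bracket is at most $1-e^{-v}\le1-(1-\beta)^m=\pi_j$. This proves (1).

For (2), a switch contributes at most $2C$. Keeping $g$ contributes only if $G>16k$, and contributes at most $32C$ if $G<16C$. In the remaining case, the mean of the sum exceeds $k$ by at least $13G/16$, and its variance is at most $G+4C\le5G/4$. By Chebyshev's inequality, $g$ is kept with probability at most $2/G\le1/8$. The contribution is then at most $4\le5\Pr_j(\text{switch})$. $\square$

During a reign, $G_j$ doubles each round. So the terms $e^{-G_j/20}-e^{-G_j/10}$ telescope, and their sum over one reign is at most 1. Similarly, the values $G_j\le32k$ of one reign sum to at most $64k$. If example $t+1$ lies in batch $j+1$, then (2) with $k=k_j$ gives
$$(t+1)\,\mathbb E\epsilon_t\le2\,\mathbb EG_{j+1}\le64\,\mathbb Ek_j+68\,\mathbb EC_j+10.\tag{3}$$

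**Theorem 1.** *Let $0<\delta<1$ and $k_j=\lceil\log_{4/3}(30(j+1)(j+2)/\delta)\rceil$. Then $\mathrm{MT}_{\mathrm{DBL}}$ is $\delta$-monotone. Suppose $\mathbb EC_j\le D$ for all $j$. For $n\ge16$ and $\Lambda=\ln(1/\delta)+\ln\ln n$,*
$$\max_{t<n}\,(t+1)\,\mathbb E\epsilon_t=O(D+\Lambda),\qquad\sum_{t<n}\mathbb E\epsilon_t=O\Big(\Big(\frac{\Lambda}{\log(\Lambda+1)}+D\Lambda^{3/4}\Big)\log n\Big).$$

*Proof.* By (1), $\sum_j\eta_j\le\delta$. The first bound follows from (3).

Let $J=\lfloor\log_2n\rfloor$ and $k=k_J=\Theta(\Lambda)$. We have $\sum_{t<n}\epsilon_t\le\sum_{j\le J}G_j$. The terms with $G_j\le\sqrt k$ contribute at most $(J+1)\sqrt k$. By (2), those with $G_j>32k$ contribute at most $J(34D+5)$ in expectation.

The other terms contribute at most $64k$ for each reign that exceeds $\sqrt k$ by round $J$. If such a reign starts at a value of at most $k^{1/4}$, it occupies more than $\frac14\log_2k$ of the rounds. There are at most $4(J+1)/\log_2k$ of these. Any other reign starts at a value $2C_j>k^{1/4}$. By Markov's inequality, their expected number is at most $2DJk^{-1/4}$. Adding up proves the second bound. $\square$

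### 4.2 Removing the iterated logarithm

Call a mistake of Algorithm 2 an *omission* if it does not close the phase.

**Lemma 2.** *Condition on the history at the start of a phase with witness $(s,h)$. The probability that the phase has an $a$-th example and makes an omission on it is at most $(s-1)/a$.*

*Proof.* Take the next $a$ examples, ignoring whether the phase closes. They are i.i.d. Let $T^{-i}$ contain those misclassified by $h$, other than the $i$-th. Call $i$ pivotal if $y_i=-h(x_i)$ and
$$\rho\big(S\cup T^{-i}\cup\{(x_i,h(x_i))\}\big)\ge\rho(S).$$
Removing examples cannot lower $\rho$. So $s$ pivotal examples would form a star that the witness excludes, and at most $s-1$ indices are pivotal. An omission on the $a$-th example makes $a$ pivotal. The claim follows by exchangeability. $\square$

**Theorem 2.** *Let $0<\delta<1$, let $\Phi$ be the total number of phases, and let $s_\varphi$ be the witness size in phase $\varphi$. Then $\mathrm{MT}_{\mathrm{STAR}}$ is $\delta$-monotone, and for all $t$,*
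$$(t+1)\,\mathbb E\epsilon_t=O\Big(\log\frac2\delta+\mathbb E\sum_{\varphi\le\Phi}s_\varphi\log(\varphi+1)\Big).$$
*This remains true if, depending on the past, some phases are started from $S=\emptyset$ instead.*

*Proof.* Call round $j$ *fresh* if $g_j$ stems from the phase $\Phi_j$ that is in progress, and *stale* otherwise. By the choice of $k_j$, the factor in front of the minimum in (1) is at most $\delta/(3\Phi_j(\Phi_j+1))$.

In a fresh round, $c_j$ stems from the same phase as $g_j$, and from no earlier time. If $g_j$ is right and $c_j$ is wrong on $(x,y)$, then $c_j(x)=-h(x)$ and $y=h(x)$. Every later predictor of the phase errs on this example too. Hence $\pi_j$ is at most the conditional probability that phase $\Phi_j$ closes during batch $j$. Each phase closes at most once, so
$$\mathbb E\sum_{j\text{ fresh}}\eta_j\le\sum_\varphi\frac{\delta}{3\varphi(\varphi+1)}=\frac\delta3 .$$

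Now take a reign with a stale round. Suppose its model stems from phase $\varphi$, which closed in batch $b$. That model can have been a challenger no later than round $b+1$, so the reign began by round $b+2$. Its stale rounds come after round $b$. The reign therefore contains round $b+1$ or round $b+2$, and each phase has at most two such reigns. In their stale rounds $\Phi_j>\varphi$. By telescoping in (1), the stale rounds of each such reign contribute at most $\delta/(3\varphi(\varphi+1))$. Thus $\sum_{j\text{ stale}}\eta_j\le2\delta/3$, which proves monotonicity.

For the rate, note that $C_0\le1$. For $j\ge1$, the challenger is drawn from at least $N/2$ mature times, and $C_j=2N\epsilon(c_j)$. So $\mathbb EC_j$ is at most four times the expected number of mistakes of Algorithm 2 at those times. Let $R_j$ count the phases that close in batch $j-1$. Summing Lemma 2 over $N/(2\varphi(\varphi+1))<a\le2N$ gives
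$$\mathbb EC_j\le4\,\mathbb ER_j+4\,\mathbb E\sum_{\varphi\le\Phi}(s_\varphi-1)\big(1+\ln(4\varphi(\varphi+1))\big).\tag{4}$$
Insert this in (3) and use $R_j,\Phi_j\le\Phi$. The argument did not depend on how the starting sample of a phase is chosen. $\square$

### 4.3 Lower bounds

In this subsection we also consider *randomized classifiers* $f:\mathcal X\to[-1,1]$, whose loss on $(x,y)$ is $(1-yf(x))/2$.

Definition 1 lets the star depend on the learner's classifier, whereas a distribution must be fixed in advance. The first lemma removes this dependence.

**Lemma 3.** *Suppose $S$ $s$-branches into $\mathcal S$. Then there is a random star $\sigma$ of size $s$, with finitely many possible values, such that $S\cup\sigma^u\in\mathcal S$ for all $u$, and $\mathbb E\sum_uy_uf(x_u)=0$ for every function $f$.*

*Proof.* The classifiers opposed by a given star form an open subset of the compact space $\{-1,+1\}^{\mathcal X}$. So finitely many admissible stars suffice to oppose all classifiers. Represent each by the vector $v_\sigma=\sum_uy_u\mathbf 1_{x_u}$ on the finite set of points involved.

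Suppose $0$ is not in the convex hull of these vectors. Then some $z$ has $\langle z,v_\sigma\rangle>0$ for all of them. But one of the stars opposes a classifier that agrees with the sign of $z$, and that star has $\langle z,v_\sigma\rangle\le0$. This is a contradiction. $\square$

We call such a random star *balanced*. For a uniformly random index $u$, we call $(x_u,-y_u)$ the *hidden example*. We write $U$ for the uniform distribution on the other $s-1$ examples. If the star is balanced, every fixed classifier has expected loss $1/2$ on the hidden example. The next lemma shows that a learner which does well on $U$ gets the hidden example wrong.

**Lemma 4.** *Let $Q=(1-p)R+pU$, where $R$ does not depend on $u$. After $t$ examples from $Q$, let $e_t$ be the learner's error under $Q$, and $\ell_t$ its loss on the hidden example. Then*
$$\mathbb E\ell_t\ge1-\mathbb Ee_t/p-2tp/s.$$

*Proof.* Let $\Delta\in[-1,1]$ be the loss on $(x_u,y_u)$ minus the error under $U$. Then $\Delta\ge1-\ell_t-e_t/p$. Suppose the training data used the uniform distribution on all of $\sigma$ in place of $U$. They would then be independent of $u$, and $\Delta$ would have mean zero. This changes the law of the data by at most $tp/s$ in total variation. Hence $\mathbb E\Delta\le2tp/s$. $\square$

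We now place one star at each of many scales. A learner that is fast at a given scale runs a small risk there, and these risks add up.

**Theorem 3.** *Let $\lambda\ge16$ be a power of two, and let $s=\lambda^2$, $K\ge e^{6\lambda}$ and $n\ge\lambda^{4K+3}$ be integers. Suppose $D_s(S_0)\ge K$. Let $P_0$ be a distribution supported in $S_0$ whose atoms have mass at least $\lambda^{-3}$. Every $\delta$-monotone learner satisfies the following.*

*(a) For some realizable $P$,*
$$\sum_{t<n}\mathbb E\epsilon_t\ge K\big((1-\delta)\lambda/8-3\big).$$
*This holds even if the learner returns randomized classifiers.*

*(b) For some $t\in[\lambda^4,n)$ and some finitely supported realizable $P$ within total variation distance $4\lambda^{-3}$ of $P_0$,*
$$t\,\mathbb E\epsilon_t\ge(1-\delta)\lambda/6-4.$$
*If $S_0$ belongs to an infinite star tree, then $P$ can be taken to be supported in a member of that tree.*

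*Proof.* **Step 1: a random distribution.** Put $L=2\log_2\lambda$ and
$$\tau_i=\lambda^{4i},\qquad p_i=\frac1{\lambda\tau_i},\qquad w_i=\frac4{\lambda^3\tau_i},\qquad q_{i,l}=\frac{\lambda}{2^l\tau_i}\quad(0\le l<L).$$
In stage $i=1,\dots,K$, draw a balanced star $\sigma_i$ whose petals extend $S_{i-1}$ to samples of depth at least $K-i$. If $S_0$ lies in an infinite star tree, use stars whose petals stay in the tree. Draw a uniform index $u_i$ and set $S_i=S_{i-1}\cup\sigma_i^{u_i}$. Independently, let $q_i=0$ with probability $1/2$, and $q_i=q_{i,l}$ with probability $1/(2L)$ for each $l$.

Let $H_i$ be the point mass on the hidden example of stage $i$, and $U_i$ the uniform distribution on the other examples of $\sigma_i$. Define
$$Q_i=(1-p_i)P_{i-1}+p_iU_i,\qquad P_i=(1-q_i)Q_i+q_iH_i .$$
Both are supported in $S_i$ and hence realizable. The learner is run on $P=P_K$. For all $i\ge0$,
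$$\sum_{j>i}(p_j+q_j)\le w_i,\qquad2\lambda^2\tau_iw_i=8/\lambda\le1/2.\tag{5}$$

**Step 2: failure events.** The windows $W_i=[\tau_i,2\lambda^2\tau_i)$ are disjoint and lie below $n$. Let $F_i$ be the event that the error under $P_i$ rises by more than $2w_i$ between two times of $W_i$. By (5), $P$ is a mixture in which $P_i$ has weight at least $1-w_i$. So on $F_i$ the error under $P$ rises too.

Let $A_i$ be the event that none of $F_1,\dots,F_{i-1}$ occurs. Monotonicity gives
$$\Pr(A_i)\ge1-\delta,\qquad\sum_i\Pr(A_i\cap F_i)\le\delta\le1.\tag{6}$$
The event $A_i$ is determined by the stages before $i$, the learner's randomness, and the first $2\lambda^2\tau_{i-1}$ examples.

**Step 3: a reference experiment.** Fix $i$. Let $\Pr^\circ$ and $\mathbb E^\circ$ refer to the experiment in which the stages are drawn as before, but the examples come from $Q_i$. The total variation distance between $P$ and $Q_i$ is at most $w_{i-1}$. By (5) and (6),
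$$\Pr\nolimits^\circ(A_i)\ge1-\delta-8/\lambda.$$

Let $e_t$ be the error under $Q_i$, and $\ell_t$ the loss on the hidden example of stage $i$. For $0\le l\le L$, let $t_l$ minimize $\mathbb E^\circ e_t$ over $t\in[2^l\tau_i,2^{l+1}\tau_i)$. Put $b_l=2^l\tau_i\,\mathbb E^\circ e_{t_l}$. Then
$$\sum_{l=0}^Lb_l\le Z_i:=\sum_{t\in W_i}\mathbb E^\circ e_t .$$

With probability at least $1-2/\lambda$, none of the first $t_0$ examples is drawn from the component $U_i$. Given this event and the earlier stages, $A_i$ and $h_{t_0}$ are independent of $(\sigma_i,u_i)$. Since the star is balanced,
$$\mathbb E^\circ[\mathbf 1_{A_i}\ell_{t_0}]\le\tfrac12\Pr\nolimits^\circ(A_i)+2/\lambda.$$
Lemma 4 gives $\mathbb E^\circ[1-\ell_{t_L}]\le(b_L+4)/\lambda$. Together these yield
$$\mathbb E^\circ\big[\mathbf 1_{A_i}(\ell_{t_L}-\ell_{t_0})\big]\ge\frac{1-\delta}2-\frac{b_L+10}\lambda.\tag{7}$$

**Step 4: change of measure.** If $q_i=q_{i,l}$, then $P\ge(1-q_{i,l}-w_i)Q_i$ as measures. We have $q_{i,l}+w_i\le0.01$, $(q_{i,l}+w_i)t_{l+1}\le4\lambda+\frac12$, and $2L\le\lambda$. Let $E$ be any event determined by the earlier stages, $(\sigma_i,u_i)$, the learner's randomness, and the first $t_{l+1}$ examples. Then
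$$\Pr(E,\ q_i=q_{i,l})\ge\frac{e^{-1.1(4\lambda+1/2)}}{2L}\Pr\nolimits^\circ(E)\ge e^{-5\lambda}\Pr\nolimits^\circ(E).\tag{8}$$

**Step 5: proof of (a).** For $l<L$, let
$$E_l=\big\{q_{i,l}\,(\ell_{t_{l+1}}-\ell_{t_l})>e_{t_l}+2w_i\big\}.$$
If $q_i=q_{i,l}$, then $E_l$ implies $F_i$. By the definition of $E_l$,
$$\mathbf 1_{A_i}(\ell_{t_{l+1}}-\ell_{t_l})\le\mathbf 1_{A_i\cap E_l}+(e_{t_l}+2w_i)/q_{i,l}.$$
Here $\mathbb E^\circ e_{t_l}/q_{i,l}=b_l/\lambda$ and $\sum_l2w_i/q_{i,l}\le8/\lambda^2\le1/\lambda$. Summing over $l$ and using (7) and (8) gives
$$\Pr(A_i\cap F_i)\ge e^{-5\lambda}\Big(\frac{1-\delta}2-\frac{Z_i+11}\lambda\Big).$$
Now sum over $i$. By (6) and $\lambda e^{5\lambda}\le K$,
$$\sum_iZ_i\ge K\big((1-\delta)\lambda/2-12\big).$$

With probability $1/2$ we have $q_i=0$, and then $P\ge(1-w_i)Q_i$. The expected error at time $t$ is the mean of a nonnegative function of $t+1$ examples. So for $t\in W_i$, by (5),
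$$\mathbb E\epsilon_t\ge\tfrac12(1-w_i)^{t+1}\,\mathbb E^\circ e_t\ge\tfrac14\,\mathbb E^\circ e_t.$$
Thus (a) holds on average over $P$, and hence for some $P$.

**Step 6: proof of (b).** Let $B$ be the largest value of $t\,\mathbb E\epsilon_t$ over all stages $i$, all $t\in W_i$, and the finitely many distributions that can occur as $Q_i$. These distributions have the properties required in (b), so it suffices to bound $B$ from below.

Every atom of $P_{i-1}$ has mass at least $\frac12\lambda^{-3}/\tau_{i-1}=\lambda/(2\tau_i)$ under $Q_i$. By Markov's inequality, $h_{t_0}$ errs on one of these atoms with $\Pr^\circ$-probability at most $2B/\lambda$.

Let $E$ be the event that it errs on none of them, that $\ell_{t_0}=0$, and that $\ell_{t_L}=1$. The losses now take values in $\{0,1\}$, and $b_L\le B$. So (7) gives
$$\Pr\nolimits^\circ(A_i\cap E)\ge\frac{1-\delta}2-\frac{3B+10}\lambda.$$
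If $q_i=q_{i,L-1}=2p_i$, then on $E$ the error under $P_i$ rises from at most $p_i$ to at least $2p_i$. Since $p_i>2w_i$, the event $F_i$ occurs. By (8),
$$\Pr(A_i\cap F_i)\ge e^{-5\lambda}\Big(\frac{1-\delta}2-\frac{3B+10}\lambda\Big).\tag{9}$$
Summing over $i$ as before gives $3B+11\ge(1-\delta)\lambda/2$. $\square$

### 4.4 The classification

We write $\asymp$ for equality up to constant factors.

**Theorem 4.** *(a) For all $n\ge16$ and $0\le\delta\le1/4$, with constants depending only on $\mathcal H$,*
$$B(n,\delta)\asymp\begin{cases}1&\text{if }\mathcal H\text{ is flat},\\ \min\{n,\ \log(1/\delta)\}&\text{if }\mathcal H\text{ is shallow but not flat},\\ \min\{n,\ \log(1/\delta)+\log\log n\}&\text{if }\mathcal H\text{ is deep with finite VC dimension},\\ n&\text{otherwise.}\end{cases}$$

*(b) For fixed $\delta\in(0,1)$ and $n\to\infty$,*
$$M(n,\delta)\asymp\begin{cases}1&\text{if }D_1(\mathcal H)<\infty,\\ \log n&\text{if }\mathcal H\text{ is shallow and }D_1(\mathcal H)=\infty,\\ \log n\,\dfrac{\log\log n}{\log\log\log n}&\text{if }\mathcal H\text{ is deep with finite VC dimension},\\ n&\text{otherwise.}\end{cases}$$

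*Proof.* A constant learner gives $B,M\le n$. Since $|\mathcal H|\ge2$, time $t=0$ gives $B,M\ge1/2$. Infinite VC dimension gives $B,M\ge n/2$.

*Upper bounds.* If $D_s(\mathcal H)=0$, the first phase of Algorithm 2 cannot close. So $f_t$ departs from $h$ only at those points of the support where $h$ is wrong. Its error never rises, and Lemma 2 gives $\mathbb E\epsilon_t\le(s-1)/(t+1)$.

If $D_s(\mathcal H)=r<\infty$, there are at most $r+1$ phases. Theorem 2 gives, for all $t$,
$$(t+1)\,\mathbb E\epsilon_t=O\big(\log(2/\delta)+s(r+1)\log(r+2)\big).$$
This bounds $B$, and gives $M=O(\log n)$ for fixed $\delta$.

If moreover $s=1$, the predictor equals $-h$ throughout each phase. So there are at most $r+1$ reigns, and (4) gives $\sum_j\mathbb EC_j\le1+4r$. Let $k$ be the threshold for $\Phi_j=r+1$. By (2),
$$\sum_j\mathbb EG_j\le64k(r+1)+34(1+4r)+5r,$$
so $M=O(1)$.

For any class of VC dimension $d$, apply Theorem 1 with the one-inclusion learner as base learner and $D=2d$.

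*Lower bound for classes that are not flat.* Here $D_s(\mathcal H)\ge1$ for all $s$. Draw a balanced star with consistent petals, and run the learner on $U$. Since $\mathbb E\ell_0=1/2$, Lemma 4 with $p=1$ gives
$$\Pr(\ell_0=0,\ \ell_t=1)\ge\tfrac12-\mathbb Ee_t-2t/s.$$
Now give $U$ weight $1/3$ and the hidden example weight $2/3$. Under this distribution the event keeps at least a fraction $3^{-t}$ of its probability, and it implies a rise in error. Letting $s\to\infty$ yields
$$\sup_P\mathbb E\epsilon_t\ge\tfrac12-3^t\delta.$$
The largest $t<n$ with $3^t\delta\le1/4$ gives $B=\Omega(\min\{n,\log(1/\delta)\})$.

*Lower bounds for deep classes.* Let $\lambda$ be the largest power of two that is at most $\frac17\ln\ln n$, and let $K=\lfloor(\log_\lambda n-3)/4\rfloor$. For large $n$ we have $K\ge e^{6\lambda}$. Since $D_{\lambda^2}(\mathcal H)>K$, some petal $S_0$ has depth at least $K$. Apply Theorem 3 with a point mass in $S_0$ as $P_0$.

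For each fixed $\delta<1$, this gives the claimed bound on $M$, and $B=\Omega(\log\log n)$. The latter bound for $\delta=1/4$ also holds for all smaller $\delta$. Together with the previous bound, it gives the third case of (a).

*Lower bound for $D_1(\mathcal H)=\infty$.* This is the standard argument, as in [16]. Take a uniformly random branch of a shattered Littlestone tree of depth $\lceil\log_2n\rceil+2$. Give its $i$-th example mass $2^{-i}$, and add the remaining mass to the last one.

For $t<n$, choose $i$ with $2^{i-3}<t+1\le2^{i-2}$. With probability at least $1/2$, no example of depth $i$ or more has been seen at time $t$. The $i$-th label is then a fair coin. So $\mathbb E\epsilon_t\ge1/(32(t+1))$, and $M=\Omega(\log n)$. $\square$

The case $\delta=0$ says that a class can be learned with an almost surely monotone curve exactly when it is flat. For any other class, every such learner has worst-case expected error at least $1/2$ at all sample sizes.

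In Theorem 4 the hard distribution may change with $n$, whereas a learning curve belongs to one distribution. The next theorem treats that case.

**Theorem 5.** *Fix $\delta\in(0,1)$.*

*(a) If $\mathcal H$ has no infinite star tree, there is a $\delta$-monotone learner with $\mathbb E\epsilon_t=O(1/t)$ for every realizable $P$. The constant may depend on $P$.*

*(b) If $\mathcal H$ has an infinite star tree, then for every $\delta$-monotone learner there is a realizable $P$ with*
$$\limsup_{t\to\infty}\frac{t\,\mathbb E\epsilon_t}{\ln\ln t}\ge\frac{1-\delta}{42}.$$

*Proof.* (a) Let $\mathcal S_0$ be the family of consistent samples. Let $\mathcal S_{\alpha+1}$ contain the members of $\mathcal S_\alpha$ that $s$-branch into $\mathcal S_\alpha$ for every $s$. At limit ordinals take intersections. By induction, each family is closed under taking subsamples. The sequence stabilizes, and its final value is empty because there is no infinite star tree. Define $\rho(S)=\alpha$ for $S\in\mathcal S_\alpha\setminus\mathcal S_{\alpha+1}$. This is a ranking.

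Ordinals cannot decrease forever, so Algorithm 2 almost surely has finitely many phases. Let $Y<\infty$ be the maximum of their number and their witness sizes.

To obtain finite moments, run Algorithm 2 in attempts $m=m_0,m_0+1,\dots$, where $m_0$ is the witness size of $\emptyset$. Attempt $m$ starts from $S=\emptyset$. It is abandoned when it is about to begin its $(m+1)$-st phase, or a phase with witness size above $m$. Given the past, this happens with probability $\Pr(Y>m)$, which tends to zero.

So the index $m^*$ of the last attempt has finite moments of all orders. In total there are at most $(m^*)^2$ phases, each with witness size at most $m^*$. Theorem 2 proves (a).

(b) We construct distributions $P^0,P^1,\dots$, each supported in a member of the tree, and times $0=t_0<t_1<\cdots$. Start with any such $P^0$. Given $P^m$ and $t_m$, choose a power of two $\lambda\ge16$ so large that the atoms of $P^m$ have mass at least $\lambda^{-3}$, and
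$$\lambda^4>t_m,\qquad4\lambda^{-3}\le2^{-m-1}(t_m+1)^{-2}.$$
Apply Theorem 3(b) with $P_0=P^m$, $K=\lceil e^{6\lambda}\rceil$ and $n=\lambda^{4K+3}$. Since $\ln\ln n\le7\lambda$, we obtain $P^{m+1}$ and $t=t_{m+1}$ such that, under $P^{m+1}$,
$$t\,\mathbb E\epsilon_t\ge\frac{1-\delta}{42}\ln\ln t-4.$$

The $P^m$ converge in total variation to a countably supported $P$, whose distance from $P^m$ is at most $(t_m+1)^{-2}$. Any finitely many atoms of $P$ are atoms of some $P^m$, so $P$ is realizable. Replacing $P^m$ by $P$ changes $\mathbb E\epsilon_{t_m}$ by at most $1/(t_m+1)$. This proves (b). $\square$

By Theorem 1, the order $\log\log t/t$ in (b) is attained whenever some unconstrained learner has rate $O(1/t)$ for every realizable $P$.

The experiments in [6] measure monotonicity by counting the steps at which the error goes up. The same construction bounds this count.

**Corollary 1.** *Let $\mathcal H$ be deep and $B\ge1$. Suppose a learner has $t\,\mathbb E\epsilon_t\le B$ for all $t$ and all realizable $P$. Then for every large $n$ there is a realizable $P$ under which its error rises at least $e^{-O(B)}\log n$ times before time $n$, in expectation.*

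*Proof.* Let $\lambda$ be the least power of two with $\lambda\ge12B+40$, and let $K=\lfloor(\log_\lambda n-3)/4\rfloor$. Choose $S_0$ and $P_0$ as in the proof of Theorem 4. Replace each $A_i$ by the sure event. The derivation of (9) then needs neither monotonicity nor $K\ge e^{6\lambda}$, and it holds with 1 in place of $1-\delta$. So $\Pr(F_i)\ge e^{-5\lambda}/4$ for each of the $K$ disjoint windows. $\square$

Conversely, take $\mathrm{MT}_{\mathrm{DBL}}$ with the one-inclusion learner and a fixed threshold $k$. By (3) it has $B=O(k+d)$, and by (1) it makes $O((3/4)^k\log n)$ such steps in expectation. Once $B$ exceeds a constant multiple of $d$, the optimal count is therefore $e^{-\Theta(B)}\log n$.

## 5 Examples

### 5.1 Flat classes

Suppose the positive regions of $\mathcal H$ are closed under intersection, as for axis-parallel boxes, and that the VC dimension is $d$. Take $h\equiv-1$. If a star of size $d+2$ opposed $h$ and had consistent petals, intersections of the corresponding classifiers would shatter $d+1$ points. So $D_{d+2}(\mathcal H)=0$.

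Every class of VC dimension 1 is also flat. Take $h\in\mathcal H$. The three petals of an opposing star of size 3, together with $h$, would shatter two points.

### 5.2 Unions of intervals

Let $\mathcal H$ consist of the classifiers on $\mathbb R$ with at most $m\ge2$ sign changes. This class is not flat. Every $h$ is constant on some $s$ points, and each petal of the opposing star on these points has at most two sign changes.

The class is shallow, with $s=2m+3$. Let $S$ be nonempty and consistent, with $j$ alternations of the label. Choose $h$ that agrees with $S$ and has $j+1$ constant pieces, each containing a point of $S$.

Consider an opposing star whose petals are all consistent with $S$. Three of its points lie in one piece. Two of them, $x$ and $x'$, lie on the same side of a point $z$ of $S$ in that piece, say with $x$ nearer to $z$. In the petal at $x'$, the labels of $z,x,x'$ alternate. So this petal increases the number of alternations. By downward induction on $j$, we get $D_s(S)\le m-j$, and hence $D_s(\mathcal H)\le m+1$.

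Subclasses of a shallow class are shallow. This covers unions of boundedly many intervals and polynomial classifiers of bounded degree in one variable.

### 5.3 Linear classifiers

**Theorem 6.** *Linear classifiers in $\mathbb R^d$, $d\ge2$, have an infinite star tree.*

*Proof.* It suffices to treat the classifiers in the plane that predict $+1$ on and above a non-vertical line. We show that the family of all consistent samples is an infinite star tree.

Let $S$ be consistent. Lowering a separating line slightly makes the separation strict. After a shear and a translation, every line with sufficiently small slope and intercept labels $S$ correctly.

For small $\theta>0$, consider the points
$$z_{uv}=(u+\theta v,\ u^2-\theta v^2),\qquad1\le u,v\le s.$$
For fixed $u$, the points of row $u$ lie on a concave parabola. So each of them is strictly above some line that has the rest of the row strictly below it.

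If we choose one point from each row, the chosen points are close to a convex parabola. So each of them is strictly below some line that has the other chosen points strictly above it.

Shrink the second coordinates of these points and lines until all of the finitely many lines label $S$ correctly.

Now let $h$ be any classifier. If $h=+1$ on a whole row, label that row $-1$. Otherwise choose a point with $h=-1$ from each row, and label these points $+1$. In both cases the star opposes $h$, and each of its petals is consistent with $S$. $\square$

The planar class used here has VC dimension 2. By Section 5.1, this is the smallest dimension at which monotonicity can slow learning down.

## 6 Discussion

With label noise, an iterated logarithm is to be expected. Choosing the better of two fixed classifiers is then a sequential test of the sign of a mean, for which Farrell [18] proved such a lower bound. Our distributions have no noise, and the term has a different source. The learner must repeatedly generalize to unseen points, and one of them may be a heavy exception. This is why the answer depends on the class.

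The lower bounds for deep classes persist under weaker requirements. They hold for every $\delta<1$, so even a 1% chance of a monotone run has the full price in order of growth. They use monotonicity only from time $\lambda^4$ onward, so a fixed initial exemption, as in [8], does not help. By Theorem 3(a), adding noise to the predictions, a central device in [5], cannot improve the order of the AULC. The sharper pointwise bound of Theorem 3(b) is proved only for ordinary classifiers.

The results concern orders of growth. We have not optimized constants, and $\log\log n$ is small at practical sample sizes. Algorithm 2 needs the ranking of the class, which may be hard to compute. Two questions remain open: how the classification changes if the learner must return members of $\mathcal H$, and when the exponential rates of [16] are compatible with monotone individual curves.

## 7 Conclusion

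In realizable binary classification, star depth decides whether monotone individual learning curves conflict with fast learning. Flat classes allow almost sure monotonicity at the optimal rate. Other shallow classes pay only for the confidence level. Deep VC classes, including linear classifiers, must be learned more slowly, and a holdout test with doubling batches attains the optimal order for them in both the error rate and the AULC.

## References

[1] R. P. W. Duin. Small sample size generalization. *SCIA*, 1995.

[2] M. Loog and R. P. W. Duin. The dipping phenomenon. *S+SSPR*, 2012.

[3] M. Loog, T. Viering and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.

[4] V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 2022. arXiv:2108.09733.

[5] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. *COLT*, 2022. arXiv:2202.05246.

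[6] T. Viering, A. Mey and M. Loog. Making learners (more) monotone. arXiv:1911.11030, 2019.

[7] T. Viering and M. Loog. The shape of learning curves: a review. *IEEE TPAMI*, 2023. arXiv:2103.10948.

[8] Z. Mhammedi. Risk-monotonicity in statistical learning. *NeurIPS*, 2021. arXiv:2011.14126.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[10] B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.

[11] D. Helmbold, R. Sloan and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 1990.

[12] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[13] S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*, 2024.

[14] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

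[15] J. Sankoorikal Johny. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.

[16] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021. arXiv:2011.04483.

[17] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[18] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
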